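\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LS}{\mathbb{L}(\mathcal{H})}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dvc}{d_{VC}}

\title[Short proofs for learning the hypotheses space]{Short proofs for learning the hypotheses space from data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper simplifies the theory of Model Selection via Learning Spaces of Marcondes, Simonis and Barrera. Their principal theorem bounds the probability that cross-validation selects a model containing no target hypothesis. We obtain a stronger bound from one comparison with a fixed target model. The theorem also asserts that the selected model converges to the target model. We show that this assertion is false, and prove it when the target hypothesis is isolated or when ties are declared with a small tolerance. Their other central theorem, that lattice convexity permits a non-exhaustive search, is proved in full by exchanging one element of a longest chain, which also closes a gap in the original argument.
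\end{abstract}

\maketitle

\section{Introduction}

A classifier is usually learned by minimizing an empirical error over a hypotheses space $\HH$ fixed in advance. By Vapnik-Chervonenkis (VC) theory \cite{VC,DGL}, the sample size needed for this grows with the VC dimension of $\HH$, so there is an advantage in learning on a small subspace which still contains a best hypothesis. Model Selection seeks such a subspace with the help of the data, most often by cross-validation (see \cite{AC} for a review).

Marcondes, Simonis and Barrera \cite{MSB} organize the candidate subspaces in a poset, called a Learning Space, and select the simplest minimizer $\hat{\M}$ of a cross-validated error. Their principal result, \cite[Theorem~1]{MSB}, bounds the probability that $\hat{\M}$ misses the best hypotheses of $\HH$, and asserts that $\hat{\M}$ converges to the simplest candidate $\M^{\star}$ containing one of them. Its computational counterpart, \cite[Theorem~5]{MSB}, gives a convexity condition under which a minimizer can be found without visiting all candidates. The statistical part was later developed for general losses in \cite{MP}.

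The original proof of the bound estimates the error of every candidate from both sides, and for this it must show that training succeeds in every candidate. We observe that training needs to succeed in only one of them. Whatever is trained in a bad model is a bad hypothesis, so validation alone rejects it. This leaves a proof of a few lines and a smaller bound. The tools are classical: the comparison of an empirical minimizer with a target \cite[Lemma~8.2]{DGL}, and the comparison with one fixed competitor that underlies oracle inequalities for cross-validation (see \cite[Chapter~4]{MRT} and \cite{VDL}).

We do not prove the convergence assertion as it is stated, because it is false, already on a domain with three points. This is related to the failure of cross-validation to identify the smallest correct linear model \cite{Shao}. The inequalities that give the bound also give corrected versions of the assertion, one of which follows the idea of the one-standard-error rule \cite{CART}.

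For the convexity theorem, the closest earlier result is that a local minimum of a supermodular set function is at least as good as all of its subsets and supersets. This goes back to Cherenin \cite{Cherenin} (see also \cite{FMV}), and supermodular minimization on other lattices, including relatively complemented ones, is treated in \cite{KKK}. Supermodularity is an inequality for all pairs of elements, whereas \cite{MSB} assumes it only for pairs adjacent to their meet and join. The original proof applies it to pairs which need not be of this kind. We work only with chains of maximal length and exchange one element at a time, as in Jordan-H\"older arguments. The required adjacency is then automatic.

Section \ref{SecLS} fixes the notation. Section \ref{SecCons} treats the consistency of the selected model, and Section \ref{SecU} the U-curve property. The Discussion compares the proofs with the original ones. All proofs are in Appendix \ref{AppProofs}, and two further examples are in Appendix \ref{AppEx}.

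\section{Learning Spaces}
\label{SecLS}

We recall the setting of \cite{MSB}. As there, minimums of errors over models are assumed to be attained, and the events below to be measurable.

\subsection{The target hypotheses space}

Let $(X,Y)$ take values in $\mathcal{X} \times \{0,1\}$, let $\HH$ be a set of functions $h: \mathcal{X} \to \{0,1\}$ with $\dvc(\HH) < \infty$, and let $L(h) = \PP(h(X) \neq Y)$. A \emph{Learning Space} $\LS$ is a finite family of subsets of $\HH$, called \emph{models}, whose union is $\HH$ and on which $\dvc$ increases strictly with inclusion. We write $d$ for the greatest VC dimension of a model and $\mathfrak{m}$ for the number of models that are maximal under inclusion.

Let $L(\M) = \min_{h \in \M} L(h)$ and $L^{\star} = \min_{h \in \HH} L(h)$. A model is \emph{optimal} if $L(\M) = L^{\star}$. The \emph{target} $\M^{\star}$ is the class of optimal models of least VC dimension, and we denote this dimension by $d^{\star}$. Following \cite{MSB}, we assume that some model is not optimal, so that the \emph{maximum discrimination error}
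\begin{equation*}
\epsilon^{\star} = \min\big\{L(\M) - L^{\star}: \M \in \LS,\ L(\M) > L^{\star}\big\}
\end{equation*}
is defined and positive.

\subsection{Model error estimation}

From an i.i.d.\ sample of size $N$ one forms $m$ pairs of independent training and validation samples. Let $T_{j}$ and $V_{j}$ be the empirical errors on the two samples of pair $j$, let $\hat{h}^{(j)}_{\M}$ be any minimizer of $T_{j}$ on $\M$, and set
\begin{equation}
\label{Lhat}
\hat{L}(\M) = \frac{1}{m} \sum_{j=1}^{m} V_{j}\big(\hat{h}^{(j)}_{\M}\big).
\end{equation}
This includes a single validation sample ($m = 1$) and $k$-fold cross-validation ($m = k$). A \emph{global minimum} is a model that minimizes $\hat{L}$, and $\hat{\M}$ is the class of global minimums of least VC dimension. By $L(\hat{\M})$ we mean the greatest error of a member of this class.

The quality of the samples is measured by
\begin{equation*}
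t(\M) = \max_{j} \sup_{h \in \M} |T_{j}(h) - L(h)|, \qquad
v = \max_{j} \sup_{h \in \HH} |V_{j}(h) - L(h)|,
\end{equation*}
and by $\Delta_{N} = \max\{t(\HH),v\}$.

\section{Consistency of the selected model}
\label{SecCons}

\subsection{Selection of an optimal model}

The first result contains the bound of \cite[Theorem~1]{MSB}, which is the last expression in \eqref{main}.

\begin{theorem}
\label{ThmMain}
Let $B_{N,\epsilon}$ and $\hat{B}_{N,\epsilon}$ be increasing functions such that, for all $\epsilon > 0$, all $j$ and all $\M \in \LS$,
\begin{equation}
\label{tails}
\begin{aligned}
\PP\Big(\sup_{h \in \M} |T_{j}(h) - L(h)| > \epsilon\Big) &\leq B_{N,\epsilon}(\dvc(\M)),\\
\PP\Big(\sup_{h \in \M} |V_{j}(h) - L(h)| > \epsilon\Big) &\leq \hat{B}_{N,\epsilon}(\dvc(\M)).
\end{aligned}
\end{equation}
Let $a,b > 0$. Outside an event of probability at most $m\,\mathfrak{m}\,\hat{B}_{N,a}(d) + m\,B_{N,b}(d^{\star})$, every global minimum $\M$ satisfies $L(\M) \leq L^{\star} + 2a + 2b$. In particular,
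\begin{equation}
\label{main}
\begin{aligned}
\PP\big(L(\hat{\M}) \neq L^{\star}\big) &\leq m\,\mathfrak{m}\,\hat{B}_{N,\epsilon^{\star}/4}(d) + m\,B_{N,\epsilon^{\star}/8}(d^{\star})\\
&\leq m\,\mathfrak{m}\,\big[\hat{B}_{N,\epsilon^{\star}/4}(d) + B_{N,\epsilon^{\star}/8}(d)\big].
\end{aligned}
\end{equation}
\end{theorem}

The training term has lost the factor $\mathfrak{m}$ and depends only on the dimension of the target. Bounds of the form \eqref{tails} are supplied by the VC inequality \cite[Chapters~12 and~13]{DGL}: if $L_{S}$ is the empirical error on an i.i.d.\ sample $S$ of size $n$ and $\M \subset \HH$, then
\begin{equation}
\label{VCineq}
\PP\Big(\sup_{h \in \M} |L_{S}(h) - L(h)| > \epsilon\Big) \leq 8\,(n+1)^{\dvc(\M)}\, e^{-n\epsilon^{2}/32}.
\end{equation}
The proof of Theorem \ref{ThmMain} does not use \eqref{VCineq}.

\subsection{Convergence to the target hypotheses space}

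The second assertion of \cite[Theorem~1]{MSB} is that $\PP(\hat{\M} = \M^{\star}) \to 1$ whenever the bounds in \eqref{tails} tend to zero and $\Delta_{N} \to 0$ almost surely. Its proof passes from the convergence of $\hat{L}$ to $L$ to their exact equality with probability tending to one. That step is not valid, and the assertion itself fails.

\begin{proposition}
\label{PropFalse}
There are a Learning Space of three nested models and a distribution with $\epsilon^{\star} = 1/3$ such that, under $k$-fold cross-validation with any fixed $k \geq 2$ and $N = kn$, all these premises hold, but
\begin{equation*}
\limsup_{n \to \infty} \PP\big(\hat{\M} = \M^{\star}\big) \leq 1 - 2^{-k}.
\end{equation*}
The same is true, with the bound $3/4$, for a single split of the sample into two halves.
\end{proposition}

The obstruction is that a larger optimal model may beat the target by chance. The next theorem states what follows from the original premise, and gives two ways of removing the obstruction. For $\tau \geq 0$, let $\hat{\M}_{\tau}$ be the class of models of least VC dimension among those with $\hat{L}(\M) \leq \min \hat{L} + \tau$. Thus $\hat{\M}_{0} = \hat{\M}$.

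\begin{theorem}
\label{ThmConv}
Assume that $\Delta_{N} \to 0$ almost surely.
\begin{enumerate}
\item[(a)] Almost surely, every global minimum is optimal for all large $N$.
\item[(b)] If there are $h_{0} \in \HH$ and $\gamma > 0$ with $L(h) \geq L^{\star} + \gamma$ for all $h \in \HH \setminus \{h_{0}\}$, then almost surely $\hat{\M} = \M^{\star}$ for all large $N$.
\item[(c)] With no further assumption, there are constants $\tau_{N} \to 0$ such that $\PP(\hat{\M}_{\tau_{N}} = \M^{\star}) \to 1$. If $m$ is fixed and all $2m$ samples have size at least $n_{N} \to \infty$, then $\tau_{N} = n_{N}^{-1/3}$ works for every distribution.
\end{enumerate}
\end{theorem}

Part (b) applies, for instance, to any finite $\HH$ with a unique best hypothesis.

\subsection{Convergence of estimation errors}

Let $\M$ be a global minimum and let $\hat{h}$ minimize $L_{S}$ on $\M$, where $S$ is either the original sample or an independent one. The estimation errors of types I to IV of \cite{MSB} are, in this order,
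\begin{equation*}
\sup_{h \in \M} |L_{S}(h) - L(h)|, \qquad L(\hat{h}) - L(\M), \qquad L(\M) - L^{\star}, \qquad L(\hat{h}) - L^{\star}.
\end{equation*}
When the sample is reused, their convergence is deduced in \cite{MSB} from the assertion refuted above. It holds nonetheless.

\begin{corollary}
\label{CorErrors}
If $m$ is fixed and the sizes of all samples tend to infinity, then the four estimation errors converge to zero in probability.
\end{corollary}

\section{U-curve property}
\label{SecU}

We turn to the computation of a global minimum. Here $\LS$ is a lattice under inclusion, and $\hat{L}$ may be any real-valued estimator. A model \emph{covers} another if it contains it strictly and no model lies strictly between them. A model $\M$ is a \emph{strong local minimum} if $\hat{L}(\M) \leq \hat{L}(\M')$ for every $\M'$ that covers it or is covered by it. The following notions are those of \cite[Section~5]{MSB}, phrased in terms of covers.

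\begin{definition}
\label{DefU}
\leavevmode
\begin{itemize}
\item The \textbf{weak U-curve property} holds if, almost surely, $\hat{L}(\M) \leq \hat{L}(\M')$ for every strong local minimum $\M$ and every $\M'$ comparable with $\M$.
\item $\LS$ is \textbf{U-curve compatible} if, whenever $\M \subsetneq \M'$ and $\M'$ does not cover $\M$, at least two of the models between them are covered by $\M'$, and at least two cover $\M$.
\item $\hat{L}$ is \textbf{lattice convex} if, almost surely,
\begin{equation}
\label{convex}
\hat{L}(\M_{1} \vee \M_{2}) - \hat{L}(\M_{1}) \geq \hat{L}(\M_{2}) - \hat{L}(\M_{1} \wedge \M_{2})
\end{equation}
whenever $\M_{1}$ and $\M_{2}$ both cover their meet and are both covered by their join.
\end{itemize}
\end{definition}

The next result is \cite[Theorem~5]{MSB}.

\begin{theorem}
\label{ThmU}
If $\LS$ is U-curve compatible and $\hat{L}$ is lattice convex, then the weak U-curve property holds.
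\end{theorem}

The generic U-curve algorithm \cite[Section~6]{MSB} stores strong local minimums and discards models until none is left. It discards a model only if that model is not a strong local minimum, or is equal or comparable to a stored one.

\begin{corollary}
\label{CorSearch}
Under the premises of Theorem \ref{ThmU}, a stored model of least estimated error is almost surely a global minimum. If $\hat{L}$ is given by \eqref{Lhat}, then Theorem \ref{ThmMain} applies to this model, however ties are resolved.
\end{corollary}

\begin{remark}
The weak U-curve property is also claimed in \cite[Proposition~2]{MSB} for the Partition Lattice Learning Space, without any convexity assumption. Example \ref{ExPartition} shows that this claim is false.
\end{remark}

\section{Discussion}

\subsection{Main results and comparison of the proofs}

The proof of the bound in \cite{MSB} first reduces the problem, through a separate proposition, to estimating all model errors within $\epsilon^{\star}/2$. It then splits each estimation error into a training and a validation part, bounds the training part simultaneously for all models, and transfers both parts to the maximal models. The proof of Theorem \ref{ThmMain} needs neither the reduction nor the simultaneous control of training. It consists of one lower bound valid for any model, one upper bound for a single model, and a union bound. The choice $a = 2b = \max\{\epsilon,\epsilon^{\star}\}/4$ also gives the bound for type III estimation error in \cite[Theorem~3]{MSB}, which has a separate proof there.

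The original proof of Theorem \ref{ThmU} divides the models above a strong local minimum into layers, and aims to show that $\hat{L}$ is monotone on all of them. This is more than the theorem needs, and Example \ref{ExMonotone} shows that it does not follow from the premises. Monotonicity along longest chains is sufficient, and its induction step is a single exchange.

\subsection{Perspectives}

In view of Example \ref{ExPartition}, it would be useful to find natural Learning Spaces on which a cross-validated error has the weak U-curve property. Another question is whether $\hat{\M}_{\tau}$ can be computed with as much pruning as a global minimum.

\appendix

\section{Proof of results}
\label{AppProofs}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Let $\M_{0}$ be an optimal model and let $h_{0} \in \M_{0}$ satisfy $L(h_{0}) = L^{\star}$. For each $j$,
\begin{equation}
\label{erm}
L\big(\hat{h}^{(j)}_{\M_{0}}\big) \leq T_{j}\big(\hat{h}^{(j)}_{\M_{0}}\big) + t(\M_{0}) \leq T_{j}(h_{0}) + t(\M_{0}) \leq L^{\star} + 2t(\M_{0}).
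\end{equation}
In any model $\M$ we have $L(\hat{h}^{(j)}_{\M}) \geq L(\M)$ by definition. Replacing $L$ by $V_{j}$ at these hypotheses costs at most $v$, so averaging over $j$ gives
\begin{equation}
\label{key}
\hat{L}(\M) \geq L(\M) - v \qquad \text{and} \qquad \hat{L}(\M_{0}) \leq L^{\star} + 2t(\M_{0}) + v.
\end{equation}
If $\M$ is a global minimum, then $\hat{L}(\M) \leq \hat{L}(\M_{0})$, and hence
\begin{equation}
\label{oracle}
L(\M) \leq L^{\star} + 2v + 2t(\M_{0}).
\end{equation}
Take $\M_{0}$ in $\M^{\star}$. Since $\HH$ is the union of the $\mathfrak{m}$ maximal models, \eqref{tails} and the union bound give
\begin{equation*}
\PP(v > a) \leq m\,\mathfrak{m}\,\hat{B}_{N,a}(d), \qquad \PP\big(t(\M_{0}) > b\big) \leq m\,B_{N,b}(d^{\star}),
\end{equation*}
which proves the first statement. For $a = \epsilon^{\star}/4$ and $b = \epsilon^{\star}/8$ we have $2a + 2b < \epsilon^{\star}$, so $L(\M) \leq L^{\star} + 2a + 2b$ forces $L(\M) = L^{\star}$. As $d^{\star} \leq d$ and $\mathfrak{m} \geq 1$, \eqref{main} follows.
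\end{proof}

\begin{proof}[Proof of Proposition \ref{PropFalse}]
Let $X$ be uniform on $\{1,2,3\}$. Let $Y = 0$ if $X = 1$, let $Y = 1$ if $X = 2$, and let $Y$ be a fair coin if $X = 3$. Write a hypothesis as $(h(1),h(2),h(3))$, and take
\begin{equation*}
\M_{1} = \{(0,0,0),(1,1,1)\} \ \subset\ \M_{2} = \{h: h(2) = h(3)\} \ \subset\ \M_{3} = \{0,1\}^{3}.
\end{equation*}
The VC dimensions are $1,2,3$ and the errors are $1/2,1/6,1/6$. Thus $\M^{\star}$ consists of $\M_{2}$ alone and $\epsilon^{\star} = 1/3$. Inequality \eqref{VCineq} gives bounds \eqref{tails} that are summable in $n$, so $\Delta_{N} \to 0$ almost surely by the Borel-Cantelli lemma.

Let $c_{xy}$ be the number of occurrences of $(x,y)$ in a fold, and call the fold \emph{tilted} if
\begin{equation*}
c_{10} > 0 \qquad \text{and} \qquad 0 < c_{30} - c_{31} < c_{21}.
\end{equation*}
By the central limit theorem, $\PP(c_{30} > c_{31}) \to 1/2$. By the law of large numbers, the other two inequalities hold with probability tending to one. The folds are independent, so all of them are tilted with probability tending to $2^{-k}$.

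On this event, the same inequalities hold in each training sample, which is a union of folds. The unique empirical minimizers in $\M_{2}$ and $\M_{3}$ are therefore $(0,1,1)$ and $(0,1,0)$, respectively. On each validation fold the first makes $c_{30}$ mistakes and the second makes $c_{31} < c_{30}$. Hence $\hat{L}(\M_{3}) < \hat{L}(\M_{2})$, and $\M_{2}$ is not a global minimum. For a single split, apply the same argument to the two halves.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmConv}]
Inequalities \eqref{erm}, \eqref{key} and \eqref{oracle} hold for every optimal $\M_{0}$.

(a) By \eqref{oracle}, all global minimums are optimal once $4\Delta_{N} < \epsilon^{\star}$.

(b) If also $2\Delta_{N} < \gamma$, then \eqref{erm} gives $\hat{h}^{(j)}_{\M_{0}} = h_{0}$ for all $j$ and all optimal $\M_{0}$. The optimal models then share one value of $\hat{L}$, so by (a) they are exactly the global minimums. Hence $\hat{\M} = \M^{\star}$.

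(c) Suppose that $4\Delta_{N} \leq \tau < \epsilon^{\star}/2$. By \eqref{key}, the estimated errors of the optimal models lie in $[L^{\star} - \Delta_{N}, L^{\star} + 3\Delta_{N}]$, an interval of length at most $\tau$. Those of the other models are at least $L^{\star} + \epsilon^{\star} - \Delta_{N}$, which exceeds the right end of the interval by more than $\tau$. So the models within $\tau$ of $\min \hat{L}$ are exactly the optimal ones, and $\hat{\M}_{\tau} = \M^{\star}$.

It remains to choose $\tau_{N} \to 0$ with $\PP(4\Delta_{N} > \tau_{N}) \to 0$, which is possible because $\Delta_{N} \to 0$ in probability. For $\tau_{N} = n_{N}^{-1/3}$, \eqref{VCineq} bounds this probability by
\begin{equation*}
16\,m \sup_{n \geq n_{N}} (n+1)^{\dvc(\HH)} e^{-n^{1/3}/512},
\end{equation*}
which tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorErrors}]
Let $u = \sup_{h \in \HH} |L_{S}(h) - L(h)|$. Type I error is at most $u$. Type II is at most $2u$, by the computation in \eqref{erm}, and type III is at most $4\Delta_{N}$, by \eqref{oracle}. Type IV is the sum of types II and III. By \eqref{VCineq}, both $u$ and $\Delta_{N}$ tend to zero in probability.
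\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmU}]
Fix a sample for which the inequalities \eqref{convex} hold. Let $\M$ be a strong local minimum and let $\M' \neq \M$ be comparable with it. The premises are unchanged when the order is reversed, so we may assume $\M \subsetneq \M'$. Call a chain
\begin{equation*}
\M = \CC_{0} \subsetneq \CC_{1} \subsetneq \cdots \subsetneq \CC_{n} = \M'
\end{equation*}
\emph{longest} if $n$ is as large as possible. In such a chain each term covers the previous one. We show by induction on $i$ that $\hat{L}(\CC_{i-1}) \leq \hat{L}(\CC_{i})$ in every longest chain, which gives $\hat{L}(\M) \leq \hat{L}(\M')$.

The case $i = 1$ holds because $\M$ is a strong local minimum. Assume the claim for some $i < n$, and take a longest chain. By compatibility, some model $\CC \neq \CC_{i}$ lies strictly between $\CC_{i-1}$ and $\CC_{i+1}$. Replacing $\CC_{i}$ by $\CC$ gives another longest chain. Thus the distinct models $\CC_{i}$ and $\CC$ both cover $\CC_{i-1}$ and are both covered by $\CC_{i+1}$, which are therefore their meet and join. By \eqref{convex}, and by the induction hypothesis for the new chain,
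\begin{equation*}
\hat{L}(\CC_{i+1}) - \hat{L}(\CC_{i}) \geq \hat{L}(\CC) - \hat{L}(\CC_{i-1}) \geq 0. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorSearch}]
A global minimum $\M'$ is a strong local minimum, so it is discarded only because it is equal or comparable to a stored model $\M$. By Theorem \ref{ThmU}, $\hat{L}(\M) \leq \hat{L}(\M')$, so $\M$ is a global minimum too. The last statement holds because Theorem \ref{ThmMain} covers all global minimums at once.
\end{proof}

\section{Limits of the U-curve property}
\label{AppEx}

\begin{example}[Lattice convexity does not give monotonicity]
\label{ExMonotone}
To the lattice of subsets of $\{1,2,3\}$, add an element $e$ that lies above $\emptyset$, lies below $\{1,2,3\}$, and is incomparable with the six other sets. Like any finite lattice, the result is isomorphic to a Learning Space: associate to each element $z$ the binary functions on the lattice that vanish outside $\{w: w \leq z\}$. It is U-curve compatible, because the Boolean lattice is, and both strict relations involving $e$ are covers.

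Let $\hat{L}$ be $1$ at $e$ and $0$ elsewhere. The meet and join of $e$ with any of the six other sets are $\emptyset$ and $\{1,2,3\}$, and none of the six is adjacent to both. Hence $e$ occurs in no required instance of \eqref{convex}, and $\hat{L}$ is lattice convex. Now $\emptyset$ is a strong local minimum, yet $\hat{L}$ takes the values $0,1,0$ along the chain $\emptyset < e < \{1,2,3\}$. So the monotonicity asserted in the proof of \cite[Theorem~5]{MSB} fails. This $\hat{L}$ is also not supermodular, so Theorem \ref{ThmU} is not a special case of the results for supermodular functions.
\hfill$\square$
\end{example}

\begin{example}[Partition Lattice]
\label{ExPartition}
Let $\mathcal{X} = \{1,2,3\}$, with one model for each partition of $\mathcal{X}$, formed by the hypotheses that are constant on its blocks. Take $m = 1$. Let the training sample consist of three copies of $(1,1)$, two of $(2,0)$ and two of $(3,0)$, and let the validation sample be the single point $(1,0)$. This outcome has positive probability under any distribution with full support. Majority vote within blocks gives:
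\begin{center}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccccc}
Partition & $123$ & $1|23$ & $12|3$ & $13|2$ & $1|2|3$\\
\hline
Empirical minimizer & $(0,0,0)$ & $(1,0,0)$ & $(1,1,0)$ & $(1,0,1)$ & $(1,0,0)$\\
$\hat{L}$ & $0$ & $1$ & $1$ & $1$ & $1$
\end{tabular}
\medskip
\end{center}
The neighbors of $1|2|3$ are the three partitions with two blocks, so it is a strong local minimum. It is comparable with $123$, whose estimated error is smaller. Hence the weak U-curve property fails.
\hfill$\square$
\end{example}

\end{document}
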